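# The least number of hidden change points under a generalised Ornstein–Uhlenbeck framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-reverting models with a shifting level are a standard alternative to the random walk in finance and economics, and the shifts often respond to the observed series. This paper determines what data can reveal about such shifts. We show that Brownian motion is exactly an Ornstein–Uhlenbeck (OU) process of any speed $a$ whose level changes at rate $a/\sqrt{2\pi e}$, about once in six half-lives. No smaller rate is possible when the drift has finite moments of all orders. This follows from a general identification theorem, which gives the least number of change points compatible with an observed law. We also characterise the diffusions, in any dimension, that are OU processes with hidden change points. Finally, we construct a uniformly valid lower confidence bound for the rate of change points that reaches the identified limit for every ergodic law. As a consequence, testing a random walk against mean reversion with level shifts has a sharp threshold: the minimax risk tends to 0 below it and to 1 above it.

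## 1. Introduction

We study the stochastic differential equation
$$dX_t=\big(L(t)+\mu_t-aX_t\big)\,dt+\sigma\,dW_t,\qquad 0\le t\le T, \tag{1.1}$$
and its multivariate version. Here $L$ is a deterministic seasonal term, $a$ is the speed of mean reversion, and $\mu$ is an unobserved step function. With $\mu$ constant, (1.1) is the generalised OU process of Dehling et al. (2010).

Chen, Mamon and Davison (2016), cited below as CMD, let the drift coefficients change at a fixed number of deterministic dates. They estimate the dates by likelihood and their number by the Schwarz criterion. One of their aims is to check whether data support a regime-switching OU model. Their study of Brent oil shows how delicate this is. For 1993–2008 the fitted speed is 0.005 with no change point, but 0.638 and 0.329 once a single change point is imposed.

In many applications the changes recur, and their dates depend on the past of the series. A central bank, for instance, revises its target after seeing market rates. Switching models with such feedback are widely used (Diebold et al., 1994; Chang et al., 2017). Two questions then arise. How many change points can the data certify? How many does it take for a process with no mean reversion to be a mean-reverting one?

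The confusion between unit roots and structural breaks has been studied since Perron (1989) and Zivot and Andrews (1992). Faust (1996) and Müller (2008) prove limits on distinguishing unit roots from stationarity, with classes that are not indexed by a number of breaks. Chakar et al. (2017) and Gallagher et al. (2021) estimate autoregressive coefficients when the fraction of breaks vanishes. For independent data, Frick et al. (2014) give lower confidence bounds for the number of change points, and Verzelen et al. (2023) determine which changes can be detected individually.

The closest probabilistic work concerns hidden drifts. Rogers and Pitman (1981) give a criterion for a function of a Markov process to be Markov. Back (1992) and Föllmer et al. (1999) study processes that are pulled towards a hidden target and are still Brownian in their own filtration. Rásonyi et al. (2009) and Prokaj et al. (2011) hide a drift by stochastic integration. To our knowledge, none of these works determines how often a hidden drift must change.

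This paper makes three contributions.

1. We prove that the observed law determines the conditional law of the hidden level. We compute the least expected number of change points and construct a model that attains it (Theorem 4.1).
2. We characterise the diffusions that are OU processes with hidden change points (Theorem 4.2). For Brownian motion the least rate is $a/\sqrt{2\pi e}$.
3. We show that the least rate is the exact statistical limit. A uniformly valid confidence bound reaches it, and the minimax risk of testing jumps from 0 to 1 there (Theorem 5.1 and Corollary 5.1).

Some ingredients are borrowed. Our jump mechanism has the form of the minimal regeneration rule of Wang et al. (2021), which was designed for Monte Carlo sampling. The non-explosion argument follows Feller's (1940) minimal solution. One step of Theorem 4.2 is Bernstein's argument for analyticity; see Widder (1941). The one-sided view of inference is that of Donoho (1988).

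Section 2 states the problem, and Section 3 treats the filter. Section 4 finds the least number of change points, and Section 5 estimates it. Section 6 gives an algorithm and numerical values, and Section 7 concludes. Proofs are in the appendices.

## 2. Problem description

A linear change of coordinates makes the volatility the identity. In one dimension this leaves speeds and numbers of change points unchanged. We therefore consider, in $\mathbb R^d$,
$$dX_t=\big(f(t,X_t)+\mu_t\big)\,dt+dW_t,\qquad f(t,x)=L(t)-A(t)x, \tag{2.1}$$
where $L$ and $A$ are deterministic, bounded and measurable. The *baseline* $f$ may thus contain periodic terms and deterministic changes in all coefficients.

**Assumption 1.** $W$ is a Brownian motion for a filtration $(\mathcal G_t)$. The process $\mu$ is adapted, right-continuous and piecewise constant, with a finite number $N_T$ of jumps in $(0,T)$. Only $X$ is observed.

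We call such a system a *model*. It *reproduces* a law $P$ if $X$ has law $P$. The jump times of $\mu$ are its change points, and they need not be separated.

**Assumption 2.** $EN_T<\infty$, and $E\int_0^T|\mu_t|^k\,dt<\infty$ for every $k$.

A model that satisfies Assumption 2 is *regular*. In Sections 3 and 4, $X_0$ is deterministic. We write $(\mathcal F_t)$ for the filtration of $X$, $p(F)$ for $\int F\,dp$, and $u^\pm$ for the positive and negative parts of $u$. The letters $Z,Z'$ denote independent standard normal variables.

## 3. Prior filtering results and our extension

Put
$$Y_t=X_t-X_0-\int_0^tf(s,X_s)\,ds=\int_0^t\mu_s\,ds+W_t .$$
The processes $X$ and $Y$ generate the same filtration. Let $P_0$ be the law under which $Y$ is a standard Brownian motion. The *filter* $p_t$ of a model is the conditional law of $\mu_t$ given $\mathcal F_t$.

Filtering theory computes $p_t$ from a specified switching mechanism. Our first result shows that the mechanism is not needed.

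**Proposition 3.1.** *Suppose that two regular models with the same baseline reproduce the same law. Then their filters have the same moments, almost surely for almost every $t$. If one filter has a finite exponential moment, the two filters coincide.*

*Proof:* See Appendix A.

The next definition describes how the filter moves, apart from what it learns from new observations.

**Definition 3.1.** Let $P$ have density process $\Lambda_t$ with respect to $P_0$. We say that $P$ has *net rate* $j$ if there are a probability measure $p_0$ on $\mathbb R^d$ and an $\mathcal F$-predictable function $j_t(y)$, integrable in $t$ for each $y$, with the following properties. With
$$q_t(y)=\exp\Big(y\cdot Y_t-\tfrac12|y|^2t+\int_0^tj_s(y)\,ds\Big),$$
we have $\Lambda_t=p_0(q_t)$. The probability measures $p_t=q_tp_0/\Lambda_t$ satisfy, for some $\epsilon>0$,
$$p_t(j_t)=0,\qquad E_P\int_0^Tp_t\big(|j_t|+e^{\epsilon|y|}\big)\,dt<\infty. \tag{3.1}$$

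For example, let $\mu$ be a Markov chain independent of $W$, with states $y_1,\dots,y_n$, generator $(\gamma_{lk})$ and a positive initial law. The unnormalised filter solves the equation of Zakai (1969),
$$d\sigma_t(k)=\sum_l\sigma_t(l)\gamma_{lk}\,dt+\sigma_t(k)\,y_k\cdot dY_t .$$
Hence the law of $X$ has net rate
$$j_t(y_k)=\frac{\sum_lp_t(l)\gamma_{lk}}{p_t(k)}. \tag{3.2}$$

## 4. The least number of change points

### 4.1. A general formula

**Theorem 4.1.** *Suppose that $P$ has net rate $j$.*

*(i) There is a regular model that reproduces $P$, in which $\mu_0$ has law $p_0$, the level leaves $y$ at rate $j_t^-(y)$, and the new level is drawn from the law proportional to $j_t^+p_t$.*

*(ii) Every regular model that reproduces $P$ has filter $p_t$ for almost every $t$, and satisfies*
$$EN_T\ \ge\ \frac12\,E_P\int_0^Tp_t(|j_t|)\,dt. \tag{4.1}$$
*The model in (i) attains equality.*

*Proof:* See Appendix B.

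Consider a two-state chain that switches at rate $\gamma$ in each direction. By (3.2), the right side of (4.1) is $\gamma E\int_0^T|p_t(1)-p_t(2)|\,dt$, which is less than $\gamma T$. Even with a known baseline, the data can certify only part of the switches.

### 4.2. Diffusions with hidden change points

**Assumption 3.** The map $m:\mathbb R^d\to\mathbb R^d$ is smooth and Lipschitz, and all its derivatives have polynomial growth.

**Theorem 4.2.** *Under Assumption 3, let $P$ be the law of the diffusion with drift $f(t,x)+m(x)$ and unit volatility. A regular model with baseline $f$ reproduces $P$ if and only if*
$$m=\nabla\log M,\qquad M(x)=\int e^{y\cdot x}\,\nu(dy)<\infty\quad(x\in\mathbb R^d), \tag{4.2}$$
*for a probability measure $\nu$.*

*In that case the filter is $p^{X_t}$, where $p^x(dy)=e^{y\cdot x}\nu(dy)/M(x)$. The least expected number of change points is $E\int_0^Tr(t,X_t)\,dt$, where*
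$$r(t,x)=\frac14\int\Big|\,|y+f(t,x)|^2-p^x\big(|\cdot+f(t,x)|^2\big)\Big|\,p^x(dy). \tag{4.3}$$

*Proof:* See Appendix B.

The least rate is thus one quarter of the conditional mean absolute deviation of the squared drift.

As an example, take $f=-ax$ with $a\ge0$, and $m=\theta\tanh\theta x$ with $\theta>0$. This smooth-transition diffusion is exactly an OU process whose intercept switches between $\pm\theta$. The least rate is $\tfrac12a\theta|x|\operatorname{sech}^2\theta x$.

The next corollary applies to every process in the CMD framework, whatever its change points.

**Corollary 4.1.** *Let $X$ have drift $g(t,x)=L(t)-B(t)x$, and let $V$ be a constant matrix. A regular model with baseline $L(t)-(B(t)+V)x$ reproduces the law of $X$ if and only if $V$ is symmetric and positive semidefinite. The least expected number of change points is then*
$$\frac14\int_0^TE\Big|\,|D|^2-\operatorname{tr}V+2D\cdot g(t,X_t)\Big|\,dt,$$
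*where $D\sim N(0,V)$ is independent of $X$.*

*Proof:* Apply Theorem 4.2 with $m(x)=Vx$. Under (4.2), the Jacobian of $m$ is the covariance matrix of $p^x$. Conversely, $\nu=N(0,V)$ gives $p^x=N(Vx,V)$. ∎

Hidden change points can therefore mask stronger mean reversion, but never weaker mean reversion. They cannot mask a change in the antisymmetric part of the drift matrix.

**Corollary 4.2.** *For every $a>0$, standard Brownian motion is reproduced by a regular model $dX_t=(\mu_t-aX_t)\,dt+dW_t$ with*
$$EN_T=\frac{aT}{\sqrt{2\pi e}}.$$
*No regular model of speed $a$ reproduces it with a smaller $EN_T$. In dimension $d$, with $A=aI$, the constant $1/\sqrt{2\pi e}$ is replaced by*
$$c_d=\frac{(d/2e)^{d/2}}{\Gamma(d/2)} .$$

*Proof:* Take $g=0$ and $V=aI$ in Corollary 4.1, and use $E|\chi_d^2-d|=4c_d$. ∎

Feedback from the path to the level is essential here. For scalar Brownian motion $X$,
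$$\operatorname{Var}\int\phi\,dY=\int\phi^2+\iint\phi(s)\phi(t)\big(a+a^2\min(s,t)\big)\,ds\,dt .$$
If $\mu$ were independent of $W$, Cramér's decomposition theorem would make it a centred Gaussian process with covariance $a+a^2\min(s,t)$. Such a process is not piecewise constant.

## 5. Estimating the number of change points

Section 4 concerns exact equality of laws. A model with fewer change points might still be too close to the observed law to be rejected. We now show that this does not happen as $T\to\infty$.

### 5.1. An optimal lower confidence bound

Let $f(t,x)=-Ax$, let $X_0$ be arbitrary, and write $S_t=\mu_t-AX_t$ for the drift. Fix a compact set $\mathcal A$ of matrices. Fix also a continuous $\Phi\ge0$ that grows faster than every polynomial, such as $\Phi(u)=\frac12e^{u/K}$. Let $\mathcal Q_T$ be the class of all models on $[0,T]$ with
$$A\in\mathcal A,\qquad \frac1T\,E\int_0^T\Phi(|S_t|)\,dt\le1 .$$

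To include random walks, we work with increments. Let $\Omega$ be the space of pairs $(W,S)$ of functions on $\mathbb R$, where $W$ is continuous with $W_0=0$ and $S$ is locally integrable. It carries the topologies of local uniform and local $L^1$ convergence. Put
$$X_t=W_t+\int_0^tS_s\,ds,\qquad\theta_t(W,S)=(W_{t+\cdot}-W_t,\ S_{t+\cdot}).$$

A *stationary model* with matrix $A$ is a $\theta$-invariant law on $\Omega$ with two properties:

- $S+AX$ is a step function.
- $(W_t)_{t\ge0}$ is a Brownian motion independent of the restriction of $(W,S)$ to $(-\infty,0]$.

Its *rate* is the mean number of jumps of $S+AX$ per unit time. It is regular if its rate and all the moments $E\int_0^1|S_t|^kdt$ are finite. For a law $P$ with stationary increments, define
$$\rho_*(P)=\inf\{\text{rate of a regular stationary model with }A\in\mathcal A\text{ and }X\sim P\},$$
with $\inf\emptyset=\infty$.

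Extend the observed path by constants outside $[0,T]$, and let
$$\widehat P_T=\frac1T\int_0^T\delta_{X_{t+\cdot}-X_t}\,dt .$$
Fix a metric for weak convergence, a level $\alpha\in(0,1)$ and a tolerance $\epsilon_T>0$. Call a stationary model *admissible* if $A\in\mathcal A$ and $E\int_0^1\Phi(|S_t|)\,dt\le1/\alpha$. Let $\Gamma_T$ be the infimum of the rates of admissible models whose law of $X$ is at distance less than $\epsilon_T$ from $\widehat P_T$. Our estimator is
$$\hat\rho_T=\min(\Gamma_T,1/\epsilon_T)-\epsilon_T. \tag{5.1}$$

**Theorem 5.1.** *There is a sequence $\epsilon_T\to0$, depending only on $\alpha$, $\mathcal A$, $\Phi$ and the metric, for which the following hold.*

*(i) The bound is uniformly valid:*
$$\limsup_{T\to\infty}\ \sup_{Q\in\mathcal Q_T}Q\big(\hat\rho_T>N_T/T\big)\le\alpha .$$

*(ii) If the data have stationary ergodic increments with law $P$, then $\liminf\hat\rho_T\ge\rho_*(P)$ almost surely.*

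*(iii) Suppose in addition that $\rho_*(P)$ is finite and attained by a stationary model with $E\int_0^1\Phi(|S_t|)\,dt\le1$. Then every estimator $\tilde\rho_T$ with property (i) satisfies*
$$\limsup_{T\to\infty}P\big(\tilde\rho_T>\rho_*(P)+\eta\big)\le\alpha\qquad\text{for all }\eta>0 .$$

*Proof:* See Appendix C.

No individual change point needs to be detectable for these statements to hold.

Now test $P$ against switching at rate at most $\rho$. With $\psi=1$ meaning that $P$ is rejected, the minimax risk is
$$\mathcal R_T(\rho)=\inf_\psi\Big\{P(\psi=1)+\sup_{Q\in\mathcal Q_T}Q\big(\psi=0,\ N_T\le\rho T\big)\Big\}.$$

**Corollary 5.1.** *Under the condition of (ii), $\mathcal R_T(\rho)\to0$ if $\rho<\rho_*(P)$. Under the conditions of (iii), $\mathcal R_T(\rho)\to1$ if $\rho>\rho_*(P)$.*

*Proof:* See Appendix C.

### 5.2. Values of the threshold

It is enough to compute $\rho_*$ for a single matrix, since the value for $\mathcal A$ is the infimum over its elements.

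**Proposition 5.1.** *Let $\mathcal A=\{A\}$. In each case below, $\rho_*(P)$ is attained when it is finite.*

*(a) For Brownian motion, $\rho_*(P)=\frac14E\big||D|^2-\operatorname{tr}A\big|$ with $D\sim N(0,A)$ if $A$ is symmetric positive semidefinite. Otherwise $\rho_*(P)=\infty$.*

*(b) Let $\bar X$ be a stationary ergodic diffusion with finite moments and drift $-Ax+m(x)$, where $m$ satisfies Assumption 3. If (4.2) holds, then $\rho_*(P)=E\,r(0,\bar X_0)$. Otherwise $\rho_*(P)=\infty$.*

*(c) Let the eigenvalues of $A$ have positive real parts. Let $\bar X$ be the stationary solution driven by an irreducible chain as in (3.2), and let $p_0$ be its filter given the whole past. Then $\rho_*(P)=\frac12E\sum_k\big|\sum_lp_0(l)\gamma_{lk}\big|$.*

*Proof:* See Appendix C.

Suppose that the data come from a scalar OU process of speed $b>0$ with no change point, or from Brownian motion ($b=0$). Against speed $a<b$ the threshold is infinite. Against speed $a\ge b$ it is
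$$R(a,b)=\frac14E\Big|(a-b)(Z^2-1)+\sqrt{2b(a-b)}\,ZZ'\Big|. \tag{5.2}$$
This is continuous and strictly increasing in $a$. To see the monotonicity, factor out $\sqrt{a-b}$ and use that $E|u+cZ'|$ increases with $|u|$.

Let $a^*$ solve $R(a^*,b)=\rho$. The drift in the least model is Gaussian, so the condition in (iii) holds for $\Phi(u)=\frac12e^{u/K}$ with $K$ large. Corollary 5.1 then gives the following.

**Corollary 5.2.** *Allow at most $\rho>0$ change points per unit time, and take this $\Phi$ with $K$ large. Any compact set of speeds disjoint from $[b,a^*]$ can be rejected with risk tending to 0. For any compact set that meets $[b,a^*)$, the minimax risk tends to 1. For a random walk,*
$$a^*=\sqrt{2\pi e}\,\rho .$$

For $b>0$ and $\rho\to0$, formula (5.2) gives $a^*-b\sim2\pi^2\rho^2/b$.

### 5.3. Unrestricted switching

The order of the threshold does not depend on Assumption 2, nor on a common speed.

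**Proposition 5.2.** *Let $d=1$ and $\rho<a/18$. There are a test and a constant $c>0$ with the following properties for large $T$.*

- *The test rejects Brownian motion with probability at most $e^{-cT}$.*
- *Let $dX_t=(\mu_t-a_tX_t)\,dt+dW_t$, where $(\mu_t,a_t)$ is any piecewise constant process with $a_t\ge a$. The probability that the test accepts while there are at most $\rho T$ change points is at most $e^{-cT}$.*

*Proof:* See Appendix D.

## 6. Computing algorithm and numerical illustrations

The model of Corollary 4.2 has a simple description. Write it as $dX_t=a(c_t-X_t)\,dt+\sigma\,dW_t$, and put $Z_t=\sqrt a\,(c_t-X_t)/\sigma$. Its net rate is $\frac a2(Z_t^2-1)$.

**Algorithm 1**

1. Draw $Z_0$ from the standard normal law. This fixes the level $c_0$.
2. Run the OU process towards the current level. At the points of a Poisson process of rate $a/2$, declare a change point with probability $(1-Z_t^2)^+$.
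3. At a change point, reset the level so that $Z_t$ has a symmetric law with $P(|Z_t|>z)=ze^{(1-z^2)/2}$ for $z\ge1$. Return to Step 2.

The level moves only when the series has come close to it, and it is then placed further away. The output $X$ is exactly a Brownian motion with volatility $\sigma$.

The table gives the constant $c_d$ and the resulting mean regime length, measured in half-lives $(\log2)/a$.

| $d$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| $c_d$ | 0.242 | 0.368 | 0.541 | 0.877 |
| mean regime length | 5.96 | 3.92 | 2.67 | 1.64 |

The Brent subsample of CMD covers about 15.5 years. Over this span, a random walk is exactly an OU process of speed 0.329 with 1.2 expected change points. It is also one of speed 0.638 with 2.4 expected change points. These are the two speeds that CMD fit after imposing one change point. The comparison agrees with their warning about over-fitting. If dates may depend on prices, no procedure can separate these descriptions from a random walk.

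## 7. Conclusion

When change points may depend on the past, neither their number nor the speed of mean reversion is identified. We have determined what remains identified, and shown that this limit is also the threshold for statistical inference. For a random walk, the threshold is one level shift in every $\sqrt{2\pi e}/a$ units of time.

Two questions remain. First, the tolerance in (5.1) comes from a compactness argument, and we give neither a convergence rate nor an efficient way to compute the estimator. Second, without moment conditions, or when the speed also switches, we locate the critical constant only between $1/18$ and $1/\sqrt{2\pi e}$.

## Appendix A. Proof of Proposition 3.1

**Lemma A.1.** *In a regular model, let $F$ be a polynomial and $H$ a bounded $\mathcal F$-progressive process. Then*
$$\lim_{h\downarrow0}E\int_0^{T-h}H_t\,\frac{Y_{t+h}-Y_t}{h}\,p_{t+h}(F)\,dt=E\int_0^TH_t\,p_t(yF)\,dt. \tag{A.1}$$

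*Proof.* Since $H_t(Y_{t+h}-Y_t)$ is $\mathcal F_{t+h}$-measurable, we may replace $p_{t+h}(F)$ by $F(\mu_{t+h})$. All norms below refer to the product of the probability measure with $dt$.

The variables $F(\mu_{t+h})$ and $F(\mu_t)$ differ only if $(t,t+h]$ contains a change point. This set has measure at most $hEN_T$. By Assumption 2, $F(\mu)$ lies in $L^8$, and $(Y_{t+h}-Y_t)/h$ has $L^8$ norm $O(h^{-1/2})$. By Hölder's inequality, replacing $F(\mu_{t+h})$ by $F(\mu_t)$ causes an error
$$O\big(h^{3/4}h^{-1/2}\big)\to0 .$$

After this replacement, the term containing $W_{t+h}-W_t$ has mean zero. Moreover, $h^{-1}\int_t^{t+h}\mu_s\,ds\to\mu_t$ in $L^2$. The limit is therefore $E\int_0^TH_t\mu_tF(\mu_t)\,dt$, which is the right side of (A.1). ∎

The left side of (A.1) depends only on the law of $X$ and on the process $p_t(F)$. Since $H$ is arbitrary, these determine $p_t(y_iF)$ for each coordinate $i$, up to a null set. Starting from $F=1$, induction determines every moment. A law with a finite exponential moment is determined by its moments. ∎

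## Appendix B. Proofs for Section 4

### Proof of Theorem 4.1(i)

Put $r_t=p_t(j_t^+)=p_t(j_t^-)$. We set $j_t=0$ at times when $r_t$ is zero or infinite, which changes nothing outside null sets.

**Step 1: a reference measure.** Under $Q_0$, let $Y$ be a Brownian motion, and take an independent sequence of uniform variables. Let $(\mathcal G_t)$ be generated by $Y$ and this whole sequence. Use the uniform variables to build $\mu$ from $Y$ by the rule in (i), with jump times $\tau_1<\tau_2<\cdots$. At this stage the jump times might accumulate. Before they do, set
$$\mathcal E_t=\exp\Big(\int_0^t\mu_s\cdot dY_s-\frac12\int_0^t|\mu_s|^2ds\Big).$$
The integrand is constant between consecutive jumps. Successive conditioning therefore shows that $\mathcal E_{t\wedge\tau_n}$ is a martingale for every $n$.

**Step 2: domination.** Let $N_t$ count the jumps up to time $t$. Define $q_t^n$ by
$$E_{Q_0}\big[\mathcal E_t;\ N_t=n,\ \mu_t\in dy\ \big|\ Y\big]=q_t^n(y)\,p_0(dy).$$
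Write $c_s^n=p_0(j_s^-q_s^n)$ and
$$K_{s,t}(y)=\exp\Big(y\cdot(Y_t-Y_s)-\tfrac12|y|^2(t-s)-\int_s^tj_u^-(y)\,du\Big).$$
Conditioning on the last jump gives
$$q_t^0=K_{0,t},\qquad q_t^{n+1}=\int_0^tK_{s,t}\,j_s^+q_s\,\frac{c_s^n}{\Lambda_sr_s}\,ds,$$
with $0/0=0$. On the other hand, $q_t/K_{0,t}=\exp\int_0^tj_s^+ds$, so
$$q_t=K_{0,t}+\int_0^tK_{s,t}\,j_s^+q_s\,ds .$$
If $\sum_{n\le k}q^n\le q$, then $\sum_{n\le k}c^n\le\Lambda r$, and the two displays give $\sum_{n\le k+1}q^n\le q$. By induction,
$$\sum_nq_t^n\le q_t,\qquad\sum_nc_t^n\le\Lambda_tr_t. \tag{B.1}$$

**Step 3: no mass is lost.** For $t\le T$, the martingale property gives
$$1=E_{Q_0}\mathcal E_{t\wedge\tau_{n+1}}=E_{Q_0}[\mathcal E_t;\,N_t\le n]+E_{Q_0}\int_0^tc_s^n\,ds .$$
By (B.1), the sum over $n$ of the last term is at most $E_P\int_0^Tr_s\,ds$, which is finite. So that term tends to zero, and $\mathcal E_t1_{\{N_t<\infty\}}$ has mean one.

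This process is the increasing limit of the supermartingales $\mathcal E_t1_{\{t<\tau_n\}}$. Having constant mean, it is a martingale. Let $Q$ be the probability measure with this density process. Under $Q$ there are finitely many jumps. Girsanov's theorem, applied up to each $\tau_n$, shows that $W=Y-\int\mu\,ds$ is a $\mathcal G$-Brownian motion. The uniform variables are $\mathcal G_0$-measurable, so they keep their law and are independent of $W$. Hence $Q$ is the model described in (i).

**Step 4: its law.** Both $\sum_nq_t^n$ and $q_t$ have integral one under $P_0\otimes p_0$. By (B.1) they are equal almost everywhere. Thus $X$ has density process $p_0(q_t)=\Lambda_t$ under $Q$, and the filter is $p_t$.

For every nonnegative $\mathcal F$-predictable $\phi_t(y)$, it follows that
$$E_Q\sum_n\phi_{\tau_n}(\mu_{\tau_n})=E_P\int_0^Tp_t(\phi_tj_t^+)\,dt,\qquad E_Q\sum_n\phi_{\tau_n}(\mu_{\tau_n-})=E_P\int_0^Tp_t(\phi_tj_t^-)\,dt, \tag{B.2}$$
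where the sums run over $\tau_n<T$. Taking $\phi=1$ gives equality in (4.1). Regularity follows from (3.1). ∎

### Proof of Theorem 4.1(ii)

Take any regular model that reproduces $P$. By Proposition 3.1 and part (i), its filter is $p_t$ for almost every $t$.

Define two measures on the product of the $\mathcal F$-predictable $\sigma$-field on $(0,T)$ with the Borel sets of $\mathbb R^d$:
$$\mathsf I(\phi)=E\sum_n\phi_{\tau_n}(\mu_{\tau_n}),\qquad\mathsf O(\phi)=E\sum_n\phi_{\tau_n}(\mu_{\tau_n-}).$$
Each has mass $EN_T$.

Let $\phi=H1_{(s,t]}F(y)$, where $s<t<T$, $H$ is bounded and $\mathcal F_s$-measurable, and $F$ is bounded. The sum telescopes:
$$(\mathsf I-\mathsf O)(\phi)=E\big[H(F(\mu_t)-F(\mu_s))\big].$$
For almost all $s,t$ this equals $E_P[H(p_t(F)-p_s(F))]$, so it is the same as for the model in (i). Right-continuity extends the agreement to all $s<t<T$.

These functions $\phi$ generate the $\sigma$-field. By (B.2), $\mathsf I-\mathsf O$ is therefore the signed measure $j_t(y)\,p_t(dy)\,dt\,dP$. Its total variation is $E_P\int_0^Tp_t(|j_t|)\,dt$, and this is at most the total mass $2EN_T$ of $\mathsf I+\mathsf O$. ∎

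### Proof of Theorem 4.2

**Sufficiency.** Assume (4.2). The law $p^x$ has mean $m(x)$, and $p^x(|y|^2)=|m(x)|^2+\operatorname{div}m(x)$. Put
$$u_t(y)=\tfrac12|y|^2+y\cdot f(t,X_t).$$
By the formulas of Girsanov and Itô,
$$\log\Lambda_t=\int_0^tm(X_s)\cdot dY_s-\frac12\int_0^t|m(X_s)|^2ds=\log\frac{M(X_t)}{M(X_0)}-\int_0^tp^{X_s}(u_s)\,ds .$$
Also,
$$y\cdot Y_t-\tfrac12|y|^2t=y\cdot(X_t-X_0)-\int_0^tu_s(y)\,ds .$$
Take $p_0=p^{X_0}$ and $j_t=u_t-p^{X_t}(u_t)$. The two displays give $q_tp_0=\Lambda_tp^{X_t}$, and clearly $p^{X_t}(j_t)=0$.

Since $m$ is Lipschitz,
$$p^x\big(e^{s\cdot(y-m(x))}\big)=\frac{M(x+s)}{M(x)}\,e^{-s\cdot m(x)}\le e^{C|s|^2}. \tag{B.3}$$
The variable $\sup_{t\le T}|X_t|$ has all exponential moments, so (3.1) holds. Theorem 4.1 now gives the model, the filter and formula (4.3).

**Necessity.** Suppose that a regular model reproduces $P$. Suppose also that $p_t(F)=u(X_t)$ almost everywhere, where $F$ is a polynomial and $u$ is smooth with derivatives of polynomial growth.

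Under $P$, the drift of $Y$ in the filtration $\mathcal F$ is $m(X_t)$. Apply Itô's product formula to $(Y_s-Y_t)u(X_s)$ for $s\in[t,t+h]$. Its drift is $(um+\nabla u)(X_s)$ plus a term of order $\sqrt h$ in $L^1$. The left side of (A.1) therefore equals $E\int_0^TH_t(um+\nabla u)(X_t)\,dt$. Consequently,
$$p_t(y_iF)=(m_iu+\partial_iu)(X_t). \tag{B.4}$$

Starting from $F=1$, we obtain $p_t(y_iy_k)=(m_im_k+\partial_im_k)(X_t)$. The left side is symmetric in $i$ and $k$, and $X_t$ has full support. Hence $\partial_im_k=\partial_km_i$, so $m=\nabla\log M$ for a positive smooth $M$ with $M(0)=1$. Induction in (B.4) then gives, for every multi-index $\beta$,
$$p_t(y^\beta)=\frac{\partial^\beta M(X_t)}{M(X_t)}. \tag{B.5}$$
In particular, $(s\cdot\nabla)^{2k}M\ge0$ everywhere, for all $s$ and $k$.

Fix $x$ and $s$, and let $\phi(v)=M(x+vs)$. All even derivatives of $\phi$ are nonnegative, so Taylor's formula gives
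$$\phi(v+2)+\phi(v-2)\ge2\,\frac{4^k\phi^{(2k)}(v)}{(2k)!}.$$
Thus $\phi^{(2k)}(v)/(2k)!\le C4^{-k}$ for $|v|\le1$. The Lagrange remainders of even order vanish in the limit, and
$$\phi(1)=\lim_{n\to\infty}\sum_{k<2n}\frac{\phi^{(k)}(0)}{k!}.$$

Choose one time and one outcome at which all the identities (B.5) hold. Write $x$ and $p$ for the corresponding values of $X_t$ and $p_t$. The bound on the even derivatives shows that $p(\cosh(s\cdot y))<\infty$. Dominated convergence then gives $M(x+s)=M(x)\,p(e^{s\cdot y})$ for every $s$. This is (4.2), with $\nu(dy)=M(x)e^{-x\cdot y}p(dy)$. ∎

## Appendix C. Proofs for Section 5

For each integer $\ell\ge1$, choose two countable, convergence-determining families of bounded continuous functions. Both contain the constant 1 and are closed under products. The first consists of functions $F$ of the restriction of $(W,S)$ to $[-\ell,0]$. The second consists of functions $G$ of the restriction of $W$ to $[0,\ell]$.

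Let $\mathcal T$ be the countable set of all functions $\zeta=F\,(G-\bar G)$, where $\bar G$ is the mean of $G$ under Wiener measure. A law on $\Omega$ has the Brownian property required of a stationary model exactly when every $\zeta\in\mathcal T$ has mean zero.

Paths on $[0,T]$ are extended by keeping $W$ constant and setting $S=0$.

**Lemma C.1.** *Let $A_n\in\mathcal A$ and $\rho_n\to\rho<\infty$. Let $R_n$ be laws on $\Omega$ of one of the following two kinds.*

*(1) $R_n$ is an admissible stationary model with matrix $A_n$ and rate at most $\rho_n$.*

*(2) $R_n=T_n^{-1}\int_0^{T_n}\delta_{\theta_t(W^n,S^n)}\,dt$ for deterministic paths, with $T_n\to\infty$. Here $S^n+A_nX^n$ is a step function on $[0,T_n]$ with at most $\rho_nT_n$ jumps, $\int_0^{T_n}\Phi(|S^n_t|)\,dt\le T_n/\alpha$, and $R_n(\zeta)\to0$ for every $\zeta\in\mathcal T$.*

*Then a subsequence converges weakly to an admissible stationary model with rate at most $\rho$.*

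*Proof.* We may assume that $A_n\to A\in\mathcal A$. Fix a window $[-\ell,\ell]$. In case (2), the shifts whose window leaves $[0,T_n]$ have weight at most $2\ell/T_n$, and we discard them. In both cases, on this window, the mean number of jumps of $\mu=S+A_nX$ is at most $2\ell\rho_n$. The mean of $\int\Phi(|S|)$ is at most $2\ell/\alpha$.

The laws $R_n$ are shift-invariant up to a vanishing error in total variation. Taking $F=1$ in $\mathcal T$ then shows that $W$ is tight on the window. Since $S$ is bounded in $L^2$ in probability, $X$ is tight as well.

It follows that the $L^2$ norm of $\mu$ and its number of jumps are bounded in probability. Step functions with at most $k$ jumps and $L^2$ norm at most $k$ form a compact subset of $L^1[-\ell,\ell]$. Indeed, along a subsequence the jump times converge. The values are bounded on intervals of positive limiting length, and the other intervals carry vanishing $L^1$ mass. Hence $\mu$ is tight, and so is $S$.

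Let $R$ be a limit point. The shifts and the functions in $\mathcal T$ are continuous, so $R$ is shift-invariant and has the Brownian property. The number of jumps in an open interval is lower semicontinuous on $L^1$, and so is $\int\Phi(|S|)$. Therefore $S+AX$ is a step function under $R$, its rate is at most $\rho$, and $R$ is admissible. ∎

### Proof of Theorem 5.1

**(i)** In any model, $\zeta\circ\theta_t$ has conditional mean zero given $\mathcal G_t$ for $t\le T-\ell$, and it is $\mathcal G_{t+\ell}$-measurable. Hence, uniformly over all models and for $T\ge1$,
$$E\Big(\frac1T\int_0^T\zeta\circ\theta_t\,dt\Big)^2\le\frac{C_\zeta}{T}. \tag{C.1}$$

Fix $\epsilon>0$. Let $B_T(\epsilon)$ be the event on which all three of the following hold:

- $N_T\le T/\epsilon$.
- $\int_0^T\Phi(|S_t|)\,dt\le T/\alpha$.
- No admissible stationary model has both rate at most $N_T/T+\epsilon$ and law of $X$ at distance less than $\epsilon$ from $\widehat P_T$.

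We claim that $\sup_{Q\in\mathcal Q_T}Q(B_T(\epsilon))\to0$. If not, the probabilities stay bounded below along some sequence $(T_n,Q_n)$. By (C.1) and a diagonal argument, we can choose outcomes in $B_{T_n}(\epsilon)$ along which every average in (C.1) tends to zero. Along a subsequence, $N_{T_n}/T_n\to\rho$.

Lemma C.1(2) gives an admissible model with rate at most $\rho$. Its law of $X$ is the limit of $\widehat P_{T_n}$ along a further subsequence. This contradicts the third condition, and the claim follows.

Now choose $\epsilon_T\to0$ so slowly that $\sup_QQ(B_T(\epsilon_T))\to0$. By Markov's inequality, the second condition fails with probability at most $\alpha$. Suppose that it holds and that $B_T(\epsilon_T)$ does not occur. Then either $N_T/T>1/\epsilon_T$ or $\Gamma_T\le N_T/T+\epsilon_T$. In both cases $\hat\rho_T\le N_T/T$.

**(ii)** By the ergodic theorem, $\widehat P_T\to P$ almost surely. Suppose that $\hat\rho_T\to\rho<\infty$ along a subsequence. Then there are admissible models whose rates tend to $\rho$ and whose laws of $X$ tend to $P$. Lemma C.1(1) gives an admissible model with $X\sim P$ and rate at most $\rho$. This model is regular, because $\Phi$ dominates every polynomial. Hence $\rho\ge\rho_*(P)$.

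**(iii)** Let $Q$ be the model that attains $\rho_*=\rho_*(P)$. Its restriction to $[0,T]$ belongs to $\mathcal Q_T$. Parts (i) and (ii) hold for every $\alpha$, so $Q(N_T/T<\rho_*-\eta)\to0$ for every $\eta>0$. Since $E_QN_T/T=\rho_*$,
$$E_Q\big|N_T/T-\rho_*\big|=2E_Q\big(\rho_*-N_T/T\big)^+\to0. \tag{C.2}$$
The data have law $P$ under $Q$. Therefore
$$P(\tilde\rho_T>\rho_*+\eta)\le Q(\tilde\rho_T>N_T/T)+o(1),$$
which proves (iii). ∎

### Proof of Corollary 5.1

If $\rho<\rho_*(P)$, use the test $\psi=1_{\{\hat\rho_T\le\rho\}}$. Its first error tends to zero by (ii). Its second error is at most $\alpha+o(1)$ by (i), and $\alpha$ is arbitrary.

If $\rho>\rho_*(P)$, use the model $Q$ in (C.2). Every test has risk at least
$$P(\psi=1)+P(\psi=0)-Q(N_T>\rho T)\to1 .$$
The test $\psi\equiv1$ has risk one. ∎

### Proof of Proposition 5.1

Let the *state* $\xi_t$ be constant in case (a), $\bar X_t$ in case (b), and $(\bar X_t,p_t)$ in case (c). In cases (b) and (c),
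$$\bar X_0=E\bar X_0+\lim_{\ell\to\infty}\frac1\ell\int_{-\ell}^0(\bar X_0-\bar X_s)\,ds .$$
So in every case $\xi_0$ is a function of the past increments.

Take a regular stationary model with $X\sim P$, and condition on $\xi_0$. The process $W$ remains a Brownian motion on $[0,1]$. In cases (b) and (c), add $\bar X_0$ to $X$ and $A\bar X_0$ to $\mu$. For almost every value of $\xi_0$, this gives a regular model on $[0,1]$ that reproduces the process started from that state.

Apply Corollary 4.1 in case (a), Theorem 4.2 in case (b), and Theorem 4.1 with (3.2) in case (c). In case (c), $p_0$ is positive because the chain is irreducible. Averaging over $\xi_0$ gives the stated values as lower bounds, including the infinite ones.

For attainment, draw $\xi_0$ from its stationary law and run the model of Theorem 4.1(i). Then $(\xi_t,S_t)$ is a time-homogeneous Markov process, which also governs the increments of $X$ and $W$. Its one-dimensional law is constant: $\xi_t$ is stationary, and the filter gives the law of $S_t$ given $\xi_t$. The model therefore extends to a stationary model on $\mathbb R$, with the stated rate. It is regular by (B.3) in cases (a) and (b), and because $\mu$ is bounded in case (c). ∎

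## Appendix D. Proof of Proposition 5.2

Cut $[0,T]$ into $n=\lfloor T/\ell\rfloor$ cells of length $\ell=2\pi/a$, ignoring the remainder. On a cell that starts at $t_0$, put
$$F(t)=\sqrt{2/\ell}\,\sin\big(\pi(t-t_0)/\ell\big),\qquad U=\int F\,dX,\qquad U'=\frac2a\int F'\,dX .$$
Call the cell *flagged* if $|U'-sU|\le1.4$ for some $s\ge2$. The test rejects Brownian motion if at least $0.486n$ cells are flagged.

Under Brownian motion the cells are independent, and $U,U'$ are independent standard normal variables. A cell is flagged with probability
$$P(|U'-2U|\le1.4)+2P(U>0,\ U'>1.4+2U)\le P\big(|Z|\le1.4/\sqrt5\big)+\frac{E(Z-1.4)^+}{\sqrt{2\pi}}<0.484 .$$

Under the alternative, consider a cell with no change point, on which the speed is $c\ge a$. We have $\int F'\,dt=0$ and $\int F'X\,dt=-U$. Hence, path by path,
$$U'-\frac{2c}{a}\,U=\frac2a\int F'\,dW .$$
The right sides, taken over all cells, are independent standard normal variables. Each has absolute value at most 1.4 with probability greater than 0.838, and a cell without a change point is then flagged.

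At most $\rho T$ cells contain a change point. For large $T$ this is at most $0.35n$, because $\rho\ell<2\pi/18<0.35$. Since $0.838-0.35>0.486>0.484$, Hoeffding's inequality bounds both error probabilities by $e^{-cT}$ for some $c>0$. ∎
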